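# Global Convergence of Regularized Predictive ABC for Smooth Positive Models, with Sobolev-Kernel and Wide ReLU Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive approximate Bayesian computation (P-ABC) learns a posterior sampler $\theta=f(y,\xi)$ from simulations by stochastic gradient descent–ascent. Its objective is not convex in the sampler, and its convergence in this form was left open. In this paper, we prove global convergence for the KL objective with a penalized critic. We assume that the joint density of parameter and data is smooth and positive on a cube, and that the initial sampler has finite KL divergence. The generator is trained in any fixed reproducing kernel Hilbert space that is equivalent to a Sobolev space. After $N$ simultaneous steps, each using one simulation, a weighted average of the iterates has posterior matching loss $\mathcal O(1/\log N)$ with high probability. The same holds for a two-layer ReLU generator and a two-layer sinusoidal critic of width at least $N$, with all weights trained in the lazy regime. The results hold in every dimension, allow multimodal posteriors, and assume nothing about the training trajectory.

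## 1 Introduction

Approximate Bayesian computation (ABC) estimates a posterior $p(\theta|y)\propto\pi(\theta)p(y|\theta)$ when the model can only be simulated. Yang et al. [2018] formulated this task as a saddle point problem. In their algorithm, P-ABC, a generator $f(y,\xi)$ turns data and noise into a parameter, and a critic $u(\theta,y)$ compares generated pairs with simulated pairs. They proved convergence for convex-concave objectives. They left open the case of a reparametrized neural sampler, which is the one used in their experiments. The exact samplers of a distribution generally form a nonconvex set [de Lara et al., 2024], and general minimax theory gives only approximate stationarity [Lin et al., 2020]. Existing global guarantees fall mainly into three groups.

**Structured targets.** McNamara et al. [2024] prove global convergence of neural posterior estimation with wide networks. Their approximation is an exponential family, which makes the objective convex in the network output. For adversarial training, Lei et al. [2020] and Allen-Zhu and Li [2023] treat targets produced by networks of a special form.

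**Particle methods.** Stein variational gradient descent [Liu and Wang, 2016] converges without log-concavity [Salim et al., 2022], but it needs the score of the target. Sample-based flows converge under bounds or regularity conditions assumed along the trajectory [Arbel et al., 2019, Glaser et al., 2021, Chen et al., 2024]. These methods compose a new transport map at every step, so they do not train a generator of fixed architecture.

**Conditional guarantees for generators.** Mroueh and Nguyen [2021] and Chen [2026] analyze preconditioned training of a generator under the maximum mean discrepancy. They require a nondegeneracy or gradient-dominance condition along the iterates.

These results do not say whether gradient training of a generic sampler finds a generic posterior. There is also a difficulty specific to ABC: training matches joint distributions, and weak closeness of joint distributions need not give closeness of posteriors (see, e.g., Martino et al. [2026]). For smooth positive models on a cube and the KL objective, we make three contributions:

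- we bound the *posterior matching* loss of Yang et al. by the first derivatives of a penalized form of their *joint matching* objective, for bounded generators in a Sobolev space (Proposition 1). The bound grows only linearly in the norm of the generator.

- we deduce that simultaneous stochastic descent–ascent, with a slowly increasing critic penalty and averaged output, converges at rate $\mathcal O(1/\log N)$ from every initial sampler of finite KL divergence (Theorem 1). The generator's kernel is fixed, and the generator is not penalized or projected.

- we extend the guarantee to two-layer networks of width at least $N$ in the lazy regime (Theorem 2).

To our knowledge, these are the first global convergence results for adversarial training of a fixed-kernel or lazily trained generator that cover a nonparametric class of posteriors and need no condition on the trajectory.

## 2 Posterior Matching via Saddle Point Gradients

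Let $\Theta=[0,1]^d$ and $\mathcal Y=[0,1]^m$, and let $\xi$ be uniform on $[0,1]^n$, where $d,m,n\ge1$. We write $z=(y,\xi)\in\mathcal Z=[0,1]^D$, with $D=m+n$. Let $p(\theta,y)=\pi(\theta)p(y|\theta)$. For a generator $f:\mathcal Z\to\mathbb R^d$, let $q_f$ be the law of $(f(y,\xi),y)$ when $y\sim p(y)$ is independent of $\xi$. Fix a real number $s>D/2$ and put

$$r=d+m+3,\qquad \kappa=\max\{r,\lceil s\rceil+2\}.$$

**Assumption 1.** The density $p$ is strictly positive and of class $C^\kappa$ on the closed cube $\Theta\times\mathcal Y$.

### 2.1 Saddle Point Objectives

**Joint distribution matching.** In objective (4) of Yang et al., take $\nu(x)=-\log x$ and write the dual variable as $-e^u$. Adding a penalty in a Hilbert space $\mathcal U$, specified below, gives

$$\Phi_\lambda(f,u)=\mathbb E_{q_f}[u]-\mathbb E_p[e^u-1]-\frac\lambda2\|u\|_{\mathcal U}^2,\qquad F(f,\lambda)=\max_{u\in\mathcal U}\Phi_\lambda(f,u).\tag{1}$$

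This is the penalized dual form of the KL divergence [Nguyen et al., 2010]. Up to a factor $1+\lambda$, it is the KALE divergence of Glaser et al. [2021].

For $\lambda>0$, strong concavity gives a unique maximizer $u^*=u^*(f,\lambda)$, which satisfies

$$\mathbb E_{q_f}[w]-\mathbb E_p[e^{u^*}w]=\lambda\langle u^*,w\rangle_{\mathcal U}\qquad\text{for all }w\in\mathcal U.\tag{2}$$

Since $\Phi_\lambda(f,0)=0$, strong concavity and Fenchel's inequality give

$$\frac\lambda2\|u^*\|_{\mathcal U}^2\le F(f,\lambda)\le\mathrm{KL}(q_f\|p).\tag{3}$$

**Posterior matching.** We measure error by objective (5) of Yang et al.:

$$\mathcal L(q)=\sup_{h\in\mathcal H}\mathbb E_y\Big[\big(\mathbb E_{q(\theta|y)}h(\theta)-\mathbb E_{p(\theta|y)}h(\theta)\big)^2\Big],\tag{4}$$

where $\mathcal H$ is the unit ball of $C^\kappa(\mathbb R^d)$. This loss is convex in $q$. It also controls the expected Wasserstein distance between the posteriors (Lemma 3).

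### 2.2 Representations of $f$ and $u$

**Generator.** We make two assumptions on the generator.

**Assumption 2.** The reproducing kernel Hilbert space (RKHS) of the kernel $K_{\mathcal F}$ is the Sobolev space $H^s(\mathcal Z)$, with an equivalent norm. The generator space $\mathcal F$ is the product of $d$ copies of this RKHS.

**Assumption 3.** The initial generator $f_0\in\mathcal F$ satisfies $\mathrm{KL}(q_{f_0}\|p)<\infty$.

Assumption 2 holds for Matérn kernels and for the tangent kernel of a two-layer ReLU network (Lemma 6). When $n\ge d$, the choice $f_0(y,\xi)=(\xi_1,\dots,\xi_d)$ satisfies Assumption 3 for every model satisfying Assumption 1.

Below, $C$ and $c$ denote positive constants that depend only on $p$, $K_{\mathcal F}$, $s$ and the dimensions. We omit subscripts on the norms of $\mathcal F$ and $\mathcal U$.

**Critic.** For a bandwidth $b\in(0,1]$, let $\mathcal U$ be $H^r(\mathbb R^{d+m})$ with norm

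$$\|u\|^2=\int\big(1+|\omega_\theta|^2+b^2|\omega_y|^2\big)^r\,|\mathscr Fu(\omega)|^2\,d\omega,\tag{5}$$

where $\mathscr F$ is the unitary Fourier transform. Its reproducing kernel $K_{\mathcal U}$ is a Matérn kernel with bandwidth $b$ in $y$. Expanding the power shows that (5) is a sum of the terms $b^{2|\beta|}\|\partial_\theta^\alpha\partial_y^\beta u\|_{L^2}^2$, $|\alpha|+|\beta|\le r$, with fixed positive coefficients. By (5) and Sobolev embedding,

$$\|u\|\le\|u\|_{H^r},\qquad\|u\|_{C^2}\le Cb^{-r}\|u\|.\tag{6}$$

The envelope theorem gives

$$\langle\nabla_fF,\tilde f\rangle=\mathbb E_z\big[\nabla_\theta u^*(f(z),y)\cdot\tilde f(z)\big],\qquad\partial_\lambda F=-\tfrac12\|u^*\|^2.\tag{7}$$

The next proposition shows that these two derivatives control the posterior error.

**Proposition 1.** Let Assumptions 1 and 2 hold, let $b\in(0,1]$ and $\lambda>0$, and let $f\in\mathcal F$ take values in $[-3,4]^d$. Then

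$$\mathcal L(q_f)\le C\Big[(1+\|f\|)\big(\|\nabla_fF(f,\lambda)\|+b\big)+\lambda\|u^*\|^2+\lambda\Big].\tag{8}$$

*Proof.* We use Lemmas 1 and 2 of Appendix A. Fix $h\in\mathcal H$, and write $u=u^*$ and $R=1+\|f\|$. Define

$$\bar h(\theta,y)=h(\theta)-\mathbb E_p[h|y],\qquad\Delta(y)=\mathbb E_\xi\big[\bar h(f(y,\xi),y)\big].$$

We must bound $\mathbb E_y[\Delta^2]$.

**Step 1**: Construct a witness for the posterior error. We have $|\Delta|\le2$. Lemma 1 gives $\|h\circ f\|_{H^s(\mathcal Z)}\le CR$. Averaging over $\xi$ is a bounded map from $H^s(\mathcal Z)$ to $H^s(\mathcal Y)$, and $\mathbb E_p[h|y]$ has $C^\kappa$ norm at most $C$. Hence $\|\Delta\|_{H^s(\mathcal Y)}\le CR$.

Extend $\Delta$ to $\mathbb R^m$ by an operator bounded on both $H^s$ and $L^\infty$, and let $v$ be its mollification at scale $b$. Since $s>1$,

$$\|v\|_{H^s}\le CR,\qquad b^{|\beta|}\|\partial^\beta v\|_\infty\le C\quad(|\beta|\le r),\qquad\|v-\Delta\|_{L^2(\mathcal Y)}\le CbR.\tag{9}$$

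**Step 2**: Vary the generator. Lemma 2 provides a vector field $\psi$ with $\|\psi\|_{C^\kappa}\le C$ such that

$$\mathbb E_p[\psi\cdot\nabla_\theta w]=-\mathbb E_p[\bar h\,w]\qquad\text{for all }w\in C^1.\tag{10}$$

Put $\varphi(\theta,y)=v(y)\psi(\theta,y)$ and $\tilde f(z)=\varphi(f(z),y)$. Apply Lemma 1 to the bounded map $z\mapsto(v(y),f(z),y)$ and the function $(t,\theta,y)\mapsto t\psi(\theta,y)$. This gives $\|\tilde f\|\le CR$. By (7),

$$\big|\mathbb E_{q_f}[\varphi\cdot\nabla_\theta u]\big|\le CR\,\|\nabla_fF\|.\tag{11}$$

**Step 3**: Vary the critic along the same field. Let $\Psi_t(\theta,y)=(\theta+t\varphi(\theta,y),y)$ and $u_t=u\circ\Psi_t$. In the coordinates $(\theta,y/b)$, the norm (5) is a constant multiple of the ordinary $H^r$ norm. By (9), $\varphi$ has $C^r$ norm at most $C$ in these coordinates.

For small $|t|$, the map $\Psi_t$ is therefore a diffeomorphism with Jacobian determinant $1+\mathcal O(t)$. By the chain rule, each derivative $\partial^\alpha u_t$ of order at most $r$ equals $(\partial^\alpha u)\circ\Psi_t$ plus a combination of terms $(\partial^{\alpha'}u)\circ\Psi_t$, $|\alpha'|\le r$, with coefficients bounded by $C|t|$. A change of variables yields

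$$\|u_t\|^2\le(1+C|t|)\|u\|^2.$$

Since $\Phi_\lambda(f,u_t)\le\Phi_\lambda(f,u)$, we obtain

$$\mathbb E_{q_f}[u_t-u]-\mathbb E_p[e^{u_t}-e^u]\le C|t|\lambda\|u\|^2.$$

Divide by $|t|$ and let $t\to0$ from both sides:

$$\big|\mathbb E_{q_f}[\varphi\cdot\nabla_\theta u]-\mathbb E_p[\varphi\cdot\nabla_\theta e^u]\big|\le C\lambda\|u\|^2.\tag{12}$$

**Step 4**: Combine the two variations. Taking $w=ve^u$ in (10) gives

$$\mathbb E_p[\varphi\cdot\nabla_\theta e^u]=-\mathbb E_p[e^uv\bar h].\tag{13}$$

Extend $\mathbb E_p[h|y]$ to $\mathbb R^m$ with $C^\kappa$ norm at most $C$. Let $\chi$ be a fixed smooth function of compact support that equals one on $[-3,4]^d\times\mathcal Y$. By (9), $w=\chi v\bar h$ has $\|w\|\le C$. Hence (2) gives

$$\big|\mathbb E_{q_f}[v\bar h]-\mathbb E_p[e^uv\bar h]\big|\le C\lambda\|u\|\le C(\lambda\|u\|^2+\lambda).\tag{14}$$

Finally, (9) gives $\mathbb E_{q_f}[v\bar h]=\mathbb E_y[v\Delta]\ge\mathbb E_y[\Delta^2]-CbR$. Combining this with (11)–(14) and taking the supremum over $h$ proves (8). $\square$

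### 2.3 Discussions

**Relationship with stationarity.** A small generator gradient does not suffice. Let $p$ be uniform and $n=d$. Both $f=\xi$ and $f=\mathbf 1-\xi$ are exact samplers, and their midpoint is the collapsed generator $f\equiv\frac12\mathbf 1$. Its optimal critic is symmetric under $\theta\mapsto\mathbf 1-\theta$, by uniqueness. So $\nabla_fF=0$ there for every $\lambda$, although $F>0$. Thus $F$ is neither convex nor gradient dominated. In (8), such points are detected by the term $\lambda\|u^*\|^2$.

**Relationship with variational methods.** The product $(1+\|f\|)\|\nabla_fF\|$ is the quantity in the compactness condition of Cerami [1978]. The linear growth in $\|f\|$, which comes from the composition estimate of Moser [1966], is essential to our argument. In time $t$, gradient descent may move a distance of order $\sqrt t$, while its gradient is typically of order $1/\sqrt t$. Hardy's inequality shows that the product is nevertheless integrable against $dt/(1+t)$.

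The term $\lambda\|u^*\|^2$ equals $-2\,\partial F/\partial\log\lambda$. If $\lambda$ *increases* in proportion to $1+t$, this term is also integrable against $dt/(1+t)$. This is a dynamic version of the monotonicity trick of Struwe [1988]. Varying a KL divergence along a transport field is classical [Jordan et al., 1998, Liu and Wang, 2016]. The product $v(y)h(\theta)$ in our proof is the dual witness from objective (6) of Yang et al.

## 3 Algorithm and Theory

### 3.1 The Regularized P-ABC Algorithm

Let $\varsigma=\frac12\min\{s-D/2,1\}$, so that $H^s(\mathcal Z)$ embeds in the Hölder space $C^{0,\varsigma}(\mathcal Z)$. Put $A=2+D/\varsigma$. Given a number of simulations $N$ and a small exponent $a>0$, set $T=N^a$ and

$$\eta=\frac TN,\quad\gamma=N^{-2/3},\quad b=\frac1T,\quad\lambda_k=\frac{1+k\eta}{T^A},\quad M=T^{(A+2r)(d+m+1)+1},\quad\tau_k=\frac{\eta}{1+k\eta}.$$

None of these choices requires evaluating $p$.

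---

**Algorithm 1** Regularized P-ABC

**Initialize:** $f_0$, and $u_0=0$.

**for** $k=0$ **to** $N-1$ **do**

1. Draw a new simulation $x_k=(\theta_k,y_k)\sim p$ and independent noise $\xi_k$. Set $z_k=(y_k,\xi_k)$.
2. Evaluate $\tilde\theta_k=f_k(z_k)$. With $\tilde x_k=(\tilde\theta_k,y_k)$, evaluate $c_k=\nabla_\theta u_k(\tilde x_k)$ and $t_k=u_k(x_k)$.
3. Update $f_{k+1}=f_k-\eta K_{\mathcal F}(z_k,\cdot)\,c_k$.
4. Update $u_{k+1}=(1-\gamma\lambda_k)u_k+\gamma\big[K_{\mathcal U}(\tilde x_k,\cdot)-\min\{e^{t_k},M\}\,K_{\mathcal U}(x_k,\cdot)\big]$.

**Output:** the mixture $\bar q_N=\sum_{k<N}\tau_kq_{f_k}\big/\sum_{k<N}\tau_k$.

---

This is P-ABC with RKHS gradients, run for one pass over the simulations. It differs from the original algorithm in three ways: a critic penalty replaces the projections, the exponential is clipped, and the averaging weights are uniform in logarithmic time. To sample from $\bar q_N(\theta|y)$, draw $k$ with probability proportional to $\tau_k$ and return $f_k(y,\xi)$.

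### 3.2 Theoretical Properties

**Convergence with kernel generators.** Our main result is proved in Appendix B.

**Theorem 1.** Let Assumptions 1–3 hold. There is $a_0>0$, depending only on $d,m,n,s$, with the following property. For every $a\in(0,a_0]$ and all sufficiently large $N$, with probability at least $1-N^{-1/7}$,

$$\mathcal L(\bar q_N)\le\frac{\sum_{k<N}\tau_k\mathcal L(q_{f_k})}{\sum_{k<N}\tau_k}\le\frac{C\big(1+\mathrm{KL}(q_{f_0}\|p)+\|f_0\|^2\big)}{a\log N}.\tag{15}$$

On the same event, every $f_k$ takes values in $[-2,3]^d$, and

$$\mathbb E_y\,W_1\big(\bar q_N(\cdot|y),p(\cdot|y)\big)=\mathcal O\big((\log N)^{-1/(2d+2\kappa+2)}\big).\tag{16}$$

These conclusions remain true if each of the three evaluations in line 2 has an error of size at most $\varepsilon=N^{-1/6}$. The errors may depend on past and current samples and on independent initial randomness.

The middle term of (15) is the expected loss of one iterate drawn with weights $\tau_k$. The guarantee therefore also applies to a single randomly selected generator.

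**Convergence with neural networks.** Let $J$ be even, $\bar z=(z,1)$ and $\sigma(t)=\max\{t,0\}$. Represent each coordinate of the generator by its own network,

$$\hat f^{(i)}(z)=f_0^{(i)}(z)+\frac1{\sqrt J}\sum_{j=1}^Jo_j\,\sigma(\mathbf w_j\cdot\bar z),\tag{17}$$

where $f_0$ is a fixed skip connection. For $j\le J/2$, initialize $o_j=1$ and draw the $\mathbf w_j$ independently and uniformly from the sphere of radius $\sqrt{D+1}$. The other half of the neurons copy these hidden weights and have $o_j=-1$.

Represent the critic by

$$\hat u(x)=\sqrt{\frac{K_0}J}\sum_{j=1}^J\mathbf a_j\cdot\big(\cos(\omega_j\cdot x),\,\sin(\omega_j\cdot x)\big),\qquad K_0=K_{\mathcal U}(0,0).\tag{18}$$

Initialize $\mathbf a_j=0\in\mathbb R^2$, and draw the $\omega_j$ independently with density proportional to $(1+|\omega_\theta|^2+b^2|\omega_y|^2)^{-r}$.

Let $\phi(t)=\int_0^t\min\{e^{t'},M\}\,dt'$. At step $k$, form the one-sample objective

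$$\hat u(\hat f(z_k),y_k)-\phi(\hat u(x_k))-\frac{\lambda_k}2\sum_j|\mathbf a_j|^2.$$

All generator weights take a gradient descent step of size $\eta$ on this objective. Simultaneously, all critic weights take an ascent step of size $\gamma$.

**Theorem 2.** Let $s=(D+1)/2$, let Assumption 1 hold, and let $f_0\in H^s(\mathcal Z)^d$ have $\mathrm{KL}(q_{f_0}\|p)<\infty$. For every sufficiently small $a>0$, all sufficiently large $N$ and every even $J\ge N$, the bounds (15) and (16) hold for the network iterates $\hat f_k$ with probability at least $1-2N^{-1/7}$.

The proof is in Appendix C. It uses standard lazy-training estimates [Jacot et al., 2018, Du et al., 2019, Chizat et al., 2019] and random Fourier features [Rahimi and Recht, 2007]. Because Theorem 1 tolerates evaluation errors, we never have to compare two trajectories of the nonconvex dynamics. This is why width $N$ suffices.

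## 4 Conclusion

We proved that regularized P-ABC with the KL objective converges to the posterior for smooth positive models on a cube, from any initialization of finite KL divergence. The result covers fixed Sobolev-kernel generators and wide two-layer networks, and answers the convergence question of Yang et al. in this setting.

The rate is logarithmic, and we do not know whether it is sharp. The constants depend on the model and the dimensions, and the step sizes are chosen for the proof. We do not prove convergence of the last iterate. Densities that vanish, other divergences, and networks outside the lazy regime are not covered.

# Appendix

## A Technical Lemmas

The first lemma is Moser's composition estimate. For fractional $s$, see Taylor [1991, Section 3.1] or Runst and Sickel [1996, Chapter 5]. The version on a cube follows from the version on $\mathbb R^D$ by cutting off $G$ and using an extension operator bounded on both $H^s$ and $L^\infty$.

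**Lemma 1.** Let $g\in H^s(\mathcal Z;\mathbb R^j)$ satisfy $\|g\|_\infty\le B$, and let $G\in C^\kappa(\mathbb R^j)$. Then

$$\|G\circ g\|_{H^s}\le C_{B,j}\,\|G\|_{C^\kappa(\{|x|\le B+1\})}\,(1+\|g\|_{H^s}).$$

**Lemma 2.** For every $h\in\mathcal H$, there is $\psi:\mathbb R^{d+m}\to\mathbb R^d$ with $\|\psi\|_{C^\kappa}\le C$ that satisfies (10).

*Proof.* On $\Theta\times\mathcal Y$, let $g_0=p\bar h$ and $g_i=\int_0^1g_{i-1}\,d\theta_i$. Then $g_d=0$, because $\mathbb E_p[\bar h|y]=0$. Define

$$V_i=\int_0^{\theta_i}(g_{i-1}-g_i)\,d\theta_i'.$$

Each $V_i$ vanishes on the faces $\theta_i\in\{0,1\}$, and $\sum_i\partial_{\theta_i}V_i=p\bar h$. Set $\psi=V/p$. By Assumption 1, its $C^\kappa$ norm on the cube is at most $C$, so it extends to $\mathbb R^{d+m}$ with a comparable norm. Integration by parts gives (10). $\square$

**Lemma 3.** If every $q(\cdot|y)$ is supported in $[-3,4]^d$, then

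$$\mathbb E_yW_1(q(\cdot|y),p(\cdot|y))\le C\mathcal L(q)^{1/(2d+2\kappa+2)}.$$

*Proof.* Let $\varrho_t$ be a standard mollifier supported in the ball of radius $t\le1$. Since the supports are bounded,

$$W_1(q(\cdot|y),p(\cdot|y))\le2t+C\big\|(q(\cdot|y)-p(\cdot|y))*\varrho_t\big\|_{L^1}.$$

Every translate of $\varrho_t$ has $C^\kappa$ norm at most $Ct^{-d-\kappa}$. By Fubini and Cauchy–Schwarz, the expectation of the right side is at most $2t+Ct^{-d-\kappa}\sqrt{\mathcal L(q)}$. Since $\mathcal L(q)\le4$, optimizing over $t\in(0,1]$ proves the claim. $\square$

**Lemma 4.** Let $f\in\mathcal F$ take values in $[-3,4]^d$. If $\sqrt{\lambda F(f,\lambda)}\,(1+\|f\|)^{D/\varsigma}\le c$ for a sufficiently small constant $c$, then $f$ takes values in $[-2,3]^d$.

*Proof.* Fix a smooth, compactly supported $w\ge0$ that vanishes on $\Theta\times\mathcal Y$ and equals one on $([-3,4]^d\setminus(-1,2)^d)\times\mathcal Y$. By (2), (3) and (6),

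$$\mathbb P_z\big(f(z)\notin(-1,2)^d\big)\le\mathbb E_{q_f}[w]=\lambda\langle u^*,w\rangle\le C\sqrt{\lambda F(f,\lambda)}.$$

Suppose $f(z_0)\notin[-2,3]^d$. The Hölder constant of $f$ is at most $C\|f\|$, so $f(z)\notin(-1,2)^d$ whenever $|z-z_0|\le C^{-1}(1+\|f\|)^{-1/\varsigma}$. The density of $z$ is bounded below on $\mathcal Z$, so this set has probability at least $C^{-1}(1+\|f\|)^{-D/\varsigma}$. For small $c$ this is a contradiction. $\square$

**Lemma 5.** Use the parameters of Section 3.1, with $T$ large. For all $f\in\mathcal F$ and $\lambda\in[\lambda_0,1]$, we have $\|u^*\|\le CT^{A+r}$, and $e^{u^*}\le M$ on $\Theta\times\mathcal Y$.

*Proof.* Since $\Phi_\lambda(f,u^*)\ge0$, inequality (6) gives

$$\mathbb E_p[e^{u^*}]+\frac\lambda2\|u^*\|^2\le1+\|u^*\|_\infty\le1+CT^r\|u^*\|.$$

Hence $\|u^*\|\le CT^{A+r}$. It follows that $\|u^*\|_{C^1}\le\Lambda:=CT^{A+2r}$ and $\mathbb E_p[e^{u^*}]\le1+\Lambda$. Let $u_{\max}$ be the maximum of $u^*$ on the cube. Then $u^*\ge u_{\max}-1$ on a set of $p$-measure at least $c\Lambda^{-(d+m)}$. Therefore $e^{u_{\max}}\le C\Lambda^{d+m+1}\le M$. $\square$

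## B Proof of Theorem 1

We prove the version with evaluation errors. The symbol $\mathsf P$ denotes a bound of the form $CT^\ell$, where $\ell$ depends only on $d,m,n,s$ and may change from line to line. Only finitely many such bounds occur. We can thus choose $a_0$ so that all of them are at most $N^{1/50}$ for large $N$. Note that $\lambda_0\le\lambda_k\le2T^{1-A}\le1$ for $k\le N$.

Let $\mathcal G_k$ be the $\sigma$-field generated by the initial randomness and the samples before step $k$. Write

$$u_k^*=u^*(f_k,\lambda_k),\qquad F_k=F(f_k,\lambda_k),\qquad g_k=\nabla_fF(f_k,\lambda_k).$$

### B.1 Smoothness

Let $\widetilde\Phi_\lambda$ be (1) with $e^u-1$ replaced by $\phi(u)=\int_0^u\min\{e^t,M\}\,dt$. It is $\lambda$-strongly concave in $u$. By Lemma 5, $u^*$ satisfies its first-order condition. So $\widetilde\Phi_\lambda$ has the same maximizer and maximum as $\Phi_\lambda$.

By induction on line 4, $u_k$ is a combination of kernel sections whose coefficients have absolute sum at most $(1+M)/\lambda_0$. Thus all $u_k$, and all maximizers $u^*$, lie in a ball $\mathcal B\subset\mathcal U$ of radius $\mathsf P$.

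The one-sample gradients of $\widetilde\Phi_\lambda$ in $f$ and $u$ are

$$K_{\mathcal F}(z,\cdot)\nabla_\theta u(f(z),y)\qquad\text{and}\qquad K_{\mathcal U}((f(z),y),\cdot)-\phi'(u(x))K_{\mathcal U}(x,\cdot)-\lambda u.$$

They are unbiased. By (6), the map $x\mapsto K_{\mathcal U}(x,\cdot)$ is bounded by $\mathsf P$ and is $\mathsf P$-Lipschitz. Moreover, $\phi'$ is bounded by $M$ and is $M$-Lipschitz, and $\|f\|_\infty\le C\|f\|$. Hence, on $\mathcal F\times\mathcal B\times[\lambda_0,1]$, both gradients are bounded by $\mathsf P$ and are $\mathsf P$-Lipschitz in $(f,u,\lambda)$. The evaluation errors change them by at most $\mathsf P\varepsilon$.

Strong concavity now shows that $u^*(f,\lambda)$ is $\mathsf P$-Lipschitz. Therefore so are both derivatives of $F$ in (7).

### B.2 Tracking Error

This step follows the usual two-timescale argument [Lin et al., 2020]. Let $\delta_k=\mathbb E\|u_k-u_k^*\|^2$. Conditioning on $\mathcal G_k$ and using strong concavity,

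$$\begin{aligned}\mathbb E\|u_{k+1}-u_k^*\|^2&\le(1-2\gamma\lambda_0)\delta_k+\gamma\mathsf P\varepsilon\sqrt{\delta_k}+\mathsf P\gamma^2\\&\le(1-\gamma\lambda_0)\delta_k+\mathsf P(\gamma\varepsilon^2+\gamma^2).\end{aligned}$$

We also have $\|u_{k+1}^*-u_k^*\|\le\mathsf P\eta$. Young's inequality with parameter $\gamma\lambda_0/2$ gives

$$\delta_{k+1}\le(1-\gamma\lambda_0/2)\delta_k+\mathsf P\big(\gamma\varepsilon^2+\gamma^2+\eta^2/\gamma\big).$$

Summing over $k$ and using $\delta_0\le\mathsf P$,

$$\frac1N\sum_{k<N}\delta_k\le\mathsf P\Big(\frac1{\gamma N}+\varepsilon^2+\gamma+\frac{\eta^2}{\gamma^2}\Big)\le\mathsf PN^{-1/3}.\tag{19}$$

### B.3 Energy Bound

Write the generator's update direction as

$$K_{\mathcal F}(z_k,\cdot)c_k=g_k+e_k+\zeta_k,$$

where $g_k+e_k$ is its conditional mean given $\mathcal G_k$. Then $\|e_k\|\le\mathsf P(\|u_k-u_k^*\|+\varepsilon)$, and the $\zeta_k$ are martingale differences bounded by $\mathsf P$. Define

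$$X=\eta\sum_{k<N}(1+\|g_k\|)\|e_k\|+\max_{k\le N}\Big\|\eta\sum_{j<k}\zeta_j\Big\|+\max_{k\le N}\Big|\eta\sum_{j<k}\langle g_j,\zeta_j\rangle\Big|.$$

By (19), the first term has expectation at most $\mathsf PN^{-1/6}$. By Doob's inequality, the other two have expectation at most $\mathsf P\eta\sqrt N\le\mathsf PN^{-1/2}$. Markov's inequality shows that $X\le1/2$ with probability at least $1-N^{-1/7}$. We work on this event from now on.

Since $\lambda_{k+1}-\lambda_k=\lambda_0\eta$, the smoothness of $F$ and (7) give

$$F_{k+1}\le F_k-\eta\langle g_k,g_k+e_k+\zeta_k\rangle-\frac{\lambda_0\eta}2\|u_k^*\|^2+\mathsf P\eta^2.$$

We have $N\mathsf P\eta^2\le1/2$. Summing and using (3), we obtain, for every $k\le N$,

$$F_k+\eta\sum_{j<k}\|g_j\|^2+\frac{\lambda_0\eta}2\sum_{j<k}\|u_j^*\|^2\le E_0:=\mathrm{KL}(q_{f_0}\|p)+1.\tag{20}$$

All three terms on the left are nonnegative. Summing the updates of $f$ and applying Cauchy–Schwarz gives

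$$\|f_k\|\le\|f_0\|+1+\eta\sum_{j<k}\|g_j\|\le\|f_0\|+1+\sqrt{TE_0}.\tag{21}$$

We next show by induction that every $f_k$ takes values in $[-2,3]^d$. Finite KL divergence and continuity force $f_0$ to take values in $\Theta$. If the claim holds for $f_k$, then $f_{k+1}$ takes values in $[-3,4]^d$, because $\|f_{k+1}-f_k\|_\infty\le\mathsf P\eta\le1$. By (20), (21) and the choice of $A$,

$$\sqrt{\lambda_{k+1}F_{k+1}}\,(1+\|f_{k+1}\|)^{D/\varsigma}=\mathcal O\big(T^{(1-A+D/\varsigma)/2}\big)=\mathcal O(T^{-1/2}),$$

uniformly in $k$. For large $N$, Lemma 4 completes the induction.

### B.4 Posterior Error

Proposition 1 now applies to every iterate. We multiply (8) by $\tau_k$ and sum each of its terms over $k<N$.

For the gradient term, use the first inequality in (21), together with $\tau_k\le1/k$ for $k\ge1$:

$$\sum_k\tau_k(1+\|f_k\|)\|g_k\|\le(2+\|f_0\|)\sum_k\tau_k\|g_k\|+\eta\sum_{k\ge1}\|g_k\|\cdot\frac1k\sum_{j<k}\|g_j\|.$$

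Since $\sum_k\tau_k^2/\eta\le2$, Cauchy–Schwarz and (20) give $\sum_k\tau_k\|g_k\|\le\sqrt{2E_0}$. Hardy's inequality states that

$$\sum_{k\ge1}\Big(\frac1k\sum_{j<k}x_j\Big)^2\le4\sum_{j\ge0}x_j^2.$$

By Cauchy–Schwarz and this inequality, the last term above is at most $2\eta\sum_k\|g_k\|^2\le2E_0$.

For the penalty terms, $\tau_k\lambda_k=\lambda_0\eta$. Hence (20) gives

$$\sum_k\tau_k\lambda_k\|u_k^*\|^2\le2E_0,\qquad\sum_k\tau_k\lambda_k=\lambda_0T\le1.$$

For the bandwidth term, note that $\log(1+T)\le\sum_k\tau_k\le1+\log(1+T)$. By (21) and $b=1/T$,

$$b\sum_k\tau_k(1+\|f_k\|)\le C\big(1+\|f_0\|+\sqrt{E_0}\big).$$

Altogether, $\sum_k\tau_k\mathcal L(q_{f_k})\le C(E_0+\|f_0\|^2)$. Dividing by $\sum_k\tau_k\ge a\log N$ proves the second inequality in (15). The first follows from the convexity of $\mathcal L$, and Lemma 3 gives (16). $\square$

## C Proof of Theorem 2

Define

$$K_{\mathbf w}(z,z')=\sigma(\mathbf w\cdot\bar z)\sigma(\mathbf w\cdot\bar z')+(\bar z\cdot\bar z')\,\mathbf 1\{\mathbf w\cdot\bar z>0,\ \mathbf w\cdot\bar z'>0\}.$$

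Let $K_{\mathcal F}=\mathbb E_{\mathbf w}K_{\mathbf w}$, where $\mathbf w$ has the initialization law.

**Lemma 6.** The kernel $K_{\mathcal F}$ satisfies Assumption 2 with $s=(D+1)/2$.

*Proof.* The kernel is $|\bar z||\bar z'|$ times a constant multiple of the two-layer ReLU tangent kernel on $\mathbb S^D$, evaluated at $\bar z/|\bar z|$ and $\bar z'/|\bar z'|$. The eigenvalue of the latter on spherical harmonics of degree $j$ is positive for $j=1$ and for even $j$, and zero for odd $j\ge3$. For large even $j$ it is of order $j^{-(D+1)}$ [Bietti and Mairal, 2019, Proposition 5; Bach, 2017, Appendix D]. Its RKHS therefore consists of the even functions in $H^s(\mathbb S^D)$ plus the linear functions, with a norm equivalent to that of $H^s$.

The map $z\mapsto\bar z/|\bar z|$ is a smooth diffeomorphism from $\mathcal Z$ onto a compact Lipschitz domain in an open hemisphere. Every $H^s$ function on this domain extends boundedly to one supported in the hemisphere, and then to an even one. So the restricted RKHS is $H^s$ of the domain. The change of variables and multiplication by $|\bar z|$ both preserve $H^s$. $\square$

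Run the networks, and record their evaluations

$$\tilde\theta_k=\hat f_k(z_k),\qquad c_k=\nabla_\theta\hat u_k(\tilde x_k),\qquad t_k=\hat u_k(x_k).$$

Define auxiliary iterates $f_k\in\mathcal F$ and $u_k\in\mathcal U$ by lines 3 and 4 of Algorithm 1, *using these recorded values*. We will show that the auxiliary iterates form a run of Algorithm 1 with evaluation errors at most $\varepsilon$.

As in Appendix B.1, $u_k=\sum_i\beta_iK_{\mathcal U}(x_i',\cdot)$, where the $x_i'$ are earlier simulated or generated points and $\sum_i|\beta_i|\le\mathsf P$. So there is a deterministic $B\le\mathsf P$ with $\|\nabla u_k\|_\infty\le B-1$. Let $\mathcal X$ be a centered ball of radius $\mathsf P$ that contains $\Theta\times\mathcal Y$ and every $(\theta,y)$ with $y\in\mathcal Y$ and

$$|\theta|\le\|f_0\|_\infty+TB\|K_{\mathcal F}\|_\infty+1.$$

**Initialization.** The functions $\mathbf w\mapsto K_{\mathbf w}(z,z')$ and $\mathbf w\mapsto\mathbf 1\{|\mathbf w\cdot\bar z|\le\rho|\bar z|\}$ form uniformly bounded semialgebraic families on the sphere, and so have finite pseudo-dimension. By the uniform law of large numbers for such families, the following holds with probability at least $1-1/J$ in all $d$ generator networks, for all $z,z'\in\mathcal Z$ and $\rho>0$:

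$$\Big|\frac1J\sum_jK_{\mathbf w_j^0}(z,z')-K_{\mathcal F}(z,z')\Big|\le\epsilon_J,\qquad\frac1J\#\big\{j:|\mathbf w_j^0\cdot\bar z|\le\rho|\bar z|\big\}\le C\rho+\epsilon_J.\tag{22}$$

Here $\epsilon_J=C\sqrt{(\log J)/J}$, and a superscript $0$ denotes an initial value.

For the critic, let

$$S(x)=\frac{K_0}J\sum_j\cos(\omega_j^0\cdot x)-K_{\mathcal U}(x,0).$$

This is an average of independent centered functions. Put $j_0=\lfloor(d+m)/2\rfloor+2$. Since $2r-2j_0>d+m$, we have $\mathbb E(1+|\omega_j^0|)^{2j_0}\le\mathsf P$. Sobolev embedding gives

$$\mathbb E\|S\|_{C^1(2\mathcal X)}^2\le C\,\mathbb E\|S\|_{H^{j_0}(2\mathcal X)}^2\le\mathsf P/J.$$

By Markov's inequality, with probability at least $1-\mathsf PN^{-1/3}$,

$$\|S\|_{C^1(2\mathcal X)}\le N^{-1/3},\qquad\frac1J\sum_j(1+|\omega_j^0|)\le N^{1/3}.\tag{23}$$

For large $N$, (22) and (23) hold together with probability at least $1-N^{-1/7}$. Fix such an initialization. Suppose inductively that all evaluations before step $k$ have error at most $\varepsilon$. In particular, $|c_i|\le B$ for $i<k$.

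**Generator.** Consider one output coordinate, and let $c_i$ denote the corresponding component. While a neuron $(o_j,\mathbf w_j)$ is within distance one of its initial value, each step moves it by at most $C\eta B/\sqrt J$. Its total displacement is therefore at most $\rho:=CTB/\sqrt J\le1$.

Fix a point $z$ and a step $i<k$. Call neuron $j$ stable if $|\mathbf w_j^0\cdot\bar z|>\rho|\bar z|$ and $|\mathbf w_j^0\cdot\bar z_i|>\rho|\bar z_i|$. A stable neuron keeps its initial activation pattern at both points. Its contribution to $\hat f_{i+1}(z)-\hat f_i(z)$ is then

$$-\frac{\eta c_i}J\big(K_{\mathbf w_j^0}(z_i,z)+\mathcal O(\rho)\big).$$

Any other neuron contributes $\mathcal O(\eta B/J)$, since $\sigma$ is Lipschitz. Summing over neurons and using (22),

$$\big|\hat f_{i+1}(z)-\hat f_i(z)+\eta c_iK_{\mathcal F}(z_i,z)\big|\le C\eta B(\rho+\epsilon_J).$$

We have $\hat f_0=f_0$. Summing over steps gives

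$$\|\hat f_k-f_k\|_\infty\le\mathsf P\sqrt{(\log J)/J}\le\varepsilon.\tag{24}$$

The same bound holds at earlier steps, so all points $x_i$ and $\tilde x_i$ with $i\le k$ lie in $\mathcal X$.

**Critic.** The output weights obey the same linear recursion as the coefficients of $u_k$. Hence

$$\mathbf a_j=\sqrt{\frac{K_0}J}\sum_i\beta_i\big(\cos(\omega_{j,i}\cdot x_i'),\,\sin(\omega_{j,i}\cdot x_i')\big),$$

where $\omega_{j,i}$ is the value of $\omega_j$ at the step that used $x_i'$. Thus $|\mathbf a_j|\le\mathsf P/\sqrt J$ at all times. The stochastic gradient in $\omega_j$ is consequently at most $\mathsf P/J$, and $\omega_j$ moves by at most $N\gamma\mathsf P/J\le\mathsf PN^{-2/3}$ in total. Substituting in (18),

$$\hat u_k(x)=\sum_i\beta_i\,\frac{K_0}J\sum_j\cos\big(\omega_j\cdot x-\omega_{j,i}\cdot x_i'\big).$$

By the second bound in (23), replacing all frequencies by their initial values changes this function by at most $\mathsf PN^{-1/3}$ in $C^1(\mathcal X)$. After the replacement, it differs from $u_k$ by $\sum_i\beta_iS(\cdot-x_i')$. The first bound in (23) now gives

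$$\|\hat u_k-u_k\|_{C^1(\mathcal X)}\le\mathsf PN^{-1/3}\le\varepsilon.\tag{25}$$

**Conclusion.** By (24) and (25), the evaluations at step $k$ have error at most $\varepsilon$. This completes the induction, and Theorem 1 applies to the auxiliary iterates with failure probability at most $N^{-1/7}$. By (24), each $\hat f_k$ takes values in $[-3,4]^d$ and satisfies

$$\mathcal L(q_{\hat f_k})\le2\mathcal L(q_{f_k})+C\varepsilon^2.$$

This proves (15) for the networks, and Lemma 3 gives (16). $\square$
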